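\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Rel}{D_{\mathrm{rel}}}

\begin{document}

\title{Erasing quantum states with noisy gates:\\
Landauer's limit has no fault-tolerance threshold on a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agent with perfect gates who has learned a pure state can erase further copies of it at no work cost.
We prove that fault tolerance cannot preserve this conclusion on a finite-dimensional lattice whose nearest-neighbor gates depolarize with any fixed probability $p>0$.
Our main result is an $H$-theorem.
Cut the lattice along each coordinate hyperplane with probability $p$, and let $S_p$ be the mean total entropy of the pieces.
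Then no noisy gate decreases $S_p$.
The mean work of erasure is therefore at least $S_p\,k_BT\ln2$ per copy, even for an agent who knows the state and has unlimited time, unlimited ancillas, and a perfect processor at every site.
This bound is exact for every source on a chain whose links fail packet by packet.
In every dimension, as the system grows and then $p\to0$, the optimal cost per qubit tends to the local entropy density, and linear-time protocols approach it without knowing the source.
Large random stabilizer states cost a full $k_BT\ln2$ per qubit.
They cost half of that if the links only dephase and classical control is perfect.
The full cost also applies to two-qubit operations with arbitrary connectivity, if all stored information depolarizes.
These results need no computational assumption.
\end{abstract}

\maketitle

Can a machine built from imperfect parts turn its knowledge of a quantum state into work?
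Is there a threshold theorem for Maxwell's demon?

By Landauer's principle, erasing a state $\rho$ at temperature $T$ takes mean work at least $S(\rho)k_BT\ln2$, where $S$ is the von Neumann entropy \cite{landauer,reeb}.
Zhao, Zhang, and Preskill asked when this limit can be reached for many copies of an unknown $n$-qubit pure state \cite{zzp}.
They showed that learning can be made reversible, so that shallow-circuit, stabilizer, matrix product, and low-degree phase states can be erased efficiently at a cost independent of the number of copies.
Under a cryptographic assumption, they also found states for which every efficient agent pays nearly the maximum.
In this picture, an agent who has the preparation circuit has everything it needs.

The picture assumes perfect gates, and Ref.~\cite{zzp} leaves the role of noise for future study.
For computation, perfect gates are a harmless idealization: below a constant noise rate, arbitrarily long computations are reliable, even with nearest-neighbor gates \cite{ab,gottesman}.
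One might hope for a thermodynamic counterpart.
We say that Landauer's limit has a \emph{threshold} if, at noise rate $p$, efficiently learnable states can be erased with an excess cost per qubit that vanishes as $p\to0$, uniformly in $n$.
Error correction consumes work, so the question is whether it can pay for itself.

We prove that no such threshold exists on a lattice with depolarizing links, and we identify the limit that replaces Landauer's.
The reason is a stronger second law.
Noisy local gates can never decrease a certain entropy that is coarse-grained at the length scale $1/p$.
Error correction can protect correlations at longer range, but it cannot profit from them.
As $n\to\infty$ and then $p\to0$, the optimal cost per qubit becomes the \emph{local} entropy density, which can be maximal for a pure state.
Protocols that know nothing about the source approach this cost in linear time.
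In this model and this order of limits, the gap between efficient and all-knowing agents therefore closes.

We then examine two ways around the result: perfect classical control, and long-range gates in a machine with noisy storage.
Neither restores a threshold.
Table~\ref{tab} shows the outcome for stabilizer states, which are among the easiest states to learn.

\begin{table}[b]
\caption{Optimal mean work per qubit, in units of $k_BT\ln2$, for erasing $N\gg n$ copies of a uniformly random stabilizer state as $n\to\infty$.
The last three rows hold at every fixed $p>0$, whether or not the state is known.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lc}
Hardware & Cost\\ \hline
Perfect gates \cite{zzp} & $0$\\
Lattice, dephasing links, perfect classical control & $1/2$\\
Lattice, depolarizing links & $1$\\
Any connectivity, depolarizing storage & $1$
\end{tabular}
\end{ruledtabular}
\end{table}

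\section{General formulation}

As in Ref.~\cite{zzp}, all qubits have zero Hamiltonian.
We measure entropy in bits, and heat and work in units of $k_BT\ln2$.
Heat and work always refer to mean values.

The source emits a state $\rho$, pure or mixed, with one qubit on each of the $n$ sites of a box in $\mathbb Z^D$.
The demon receives $N$ copies.
It may add any finite number of ancillas in the state $\ket0$, inside or outside the box.
A protocol is a finite sequence of operations of two kinds.

A \emph{site operation} is an arbitrary noiseless unitary on the qubits of one site and a fresh thermal bath.
Its heat is the energy gained by the bath.
This includes computation, measurement, feedback, and reset within a site.

A \emph{link gate} is a unitary on registers $u$ and $v$ at neighboring sites.
After it, each of the two registers is independently replaced by the maximally mixed state with probability $p\in(0,1)$.
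We charge no heat for link gates.
We speak of \emph{qubit links} when the registers are single qubits, and of \emph{packet links} when the demon may choose their sizes.

The model is generous to the demon.
Memory is perfect, time is unlimited, and for small $p$ coding makes the links as reliable as desired.
If a protocol releases total heat $Q$ and leaves qubit $i$ with entropy $s_i$, we define its work cost as
\begin{equation}\label{eq:work}
W=Q+\sum_i s_i ,
\end{equation}
where the sum includes the ancillas.
Complete erasure has $W=Q$.
Otherwise the sum is the cost of finishing the job qubit by qubit.
Let $w_p(\rho)$ be the infimum of $W/N$ over all $N$ and all protocols, including those tailored to $\rho$.

We now define the entropy that governs this cost.
A \emph{wall} is a hyperplane lying between two consecutive values of one coordinate.
Erect each wall independently with probability $\kappa$.
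This divides the lattice into rectangular blocks $B$.
For any state $\sigma$ of the hardware, set
\begin{equation}
S_\kappa(\sigma)=\E\sum_B S(\sigma_B).
\end{equation}
Thus $S_0$ is the von Neumann entropy, and $S_1$ is the sum of the single-site entropies.

\begin{theorem}[$H$-theorem]\label{thm:H}
Let $0\le\kappa\le p$.
No link gate decreases $S_\kappa$, and a site operation with heat $Q$ decreases it by at most $Q$.
Consequently, for qubit or packet links in any dimension, every protocol satisfies
\begin{equation}\label{eq:main}
W\ge N S_p(\rho).
\end{equation}
\end{theorem}

A gate that straddles an erected wall can lower the entropies of the two blocks it touches.
When that wall is absent, the two blocks form one, and the noise raises its entropy.
We show in Methods that the second effect outweighs the first on average, for every state and every gate.
We also prove a continuous-time version for nearest-neighbor Hamiltonians with weak depolarization.

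\section{Work and locality}

To see how sharp Eq.~\eqref{eq:main} is, divide the lattice into cubes of side $b$.
Let $\bar S_b(\rho)$ be the total entropy of the cubes, averaged over the $b^D$ translates of this grid.
Let $\eta(p)=O(p\log(1/p))$ be twice the Shannon entropy of $(1-\frac{3p}4,\frac p4,\frac p4,\frac p4)$.

\begin{theorem}[Achievability]\label{thm:ach}
(a) On a chain with packet links, $w_p(\rho)=S_p(\rho)$ for every $\rho$ and $p$.

(b) In any dimension with qubit links and $p\le1/20$, for every $b$ and $\epsilon>0$ there is a protocol, independent of $\rho$, with
\begin{equation}
W/N\le\bar S_b(\rho)+\bigl(Db\,\eta(p)+\epsilon\bigr)n .
\end{equation}
It uses $O(1)$ copies and $O(n)$ operations of size $O(1)$, with constants that depend only on $b,D,p,\epsilon$.
\end{theorem}

The protocol in (b) gathers a batch of copies of each cube at one site, where it erases them using a Bayesian mixture over all states of the cube.
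It thus needs to learn only local marginals.
We prove the theorem in Appendix~\ref{app:ach}, together with the comparison $S_p\ge\bar S_b-2Dn/(pb)$.
For $p\le1/20$ and every $b$, these results give
\begin{equation}\label{eq:sandwich}
\frac{\bar S_b}{n}-\frac{2D}{pb}\le\frac{w_p}{n}\le\frac{\bar S_b}{n}+Db\,\eta(p).
\end{equation}
Up to a logarithm, $1/p$ is therefore the range over which correlations can supply extensive work.

\begin{corollary}[The limit of weak noise]\label{cor}
For any sequence of sources $\rho_n$ in a fixed dimension,
\begin{equation}
\lim_{p\to0}\limsup_{n\to\infty}\frac{w_p(\rho_n)}n
=\lim_{b\to\infty}\limsup_{n\to\infty}\frac{\bar S_b(\rho_n)}n .
\end{equation}
Both outer limits exist.
The protocols of Theorem~\ref{thm:ach}(b) approach their common value, the local entropy density.
\end{corollary}

\begin{proof}
Call the two inner quantities $w(p)$ and $s(b)$.
The left side of Eq.~\eqref{eq:sandwich} gives $w(p)\ge\limsup_b s(b)$ for each $p$.
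The right side gives $\limsup_{p\to0}w(p)\le\inf_b s(b)$.
\end{proof}

The corollary also holds when site operations and idle qubits suffer depolarizing noise of strength $p$ (Remark~\ref{rem:all}).
We now apply these results to classes considered in Ref.~\cite{zzp}.

Consider first a matrix product state with entanglement entropy at most $\mathcal S$ across every cut.
Each erected wall contributes at most $2\mathcal S$ to the sum of block entropies.
With packet links, the cost per copy is therefore at most $2p\mathcal Sn$.
Such states remain cheap when $p\mathcal S\ll1$.

Next, fill a chain with Bell pairs whose halves are $r$ sites apart.
This state has circuit depth $O(r)$, entanglement at most $r$, and no magic.
Up to Hadamard gates, it is a phase state of degree two.
A pair escapes all walls with probability $(1-p)^r$, so
\begin{equation}
S_p=n\bigl[1-(1-p)^r\bigr].
\end{equation}
The cost is nearly maximal once $r\gg1/p$, although all four complexity measures are independent of $n$.

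For a uniformly random stabilizer state $\psi$, at fixed $p$ and $D$, we find
\begin{equation}\label{eq:stab}
\E_\psi\,w_p(\psi)\ge n-e^{-\Omega(n^{1/D})}.
\end{equation}
Complete knowledge of the state then saves far less than one bit of work per copy.
The same argument applies to every state $2$-design.
Pseudorandom states, if they exist, have mean cost $n-o(n)$ even for a demon that holds the key.
Both claims are proved in Appendix~\ref{app:ach}.

\section{Hardness with better hardware}

Classical bits are far more reliable than qubits in practice.
We therefore give the demon a perfect \emph{controller}.
This is a classical register of any size that can take part in a site operation anywhere, and whose value can select the next link gate.
It provides free classical computation and communication, although its bits must also be erased.
We weaken the link noise as well.
Before and after a link gate, each register is independently dephased in the computational basis with probability $p$.

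For a grid $G$ of cubes of side $b$, let $E_G(\sigma)$ be the relative entropy of entanglement: the least relative entropy from $\sigma$ to a state that is fully separable across the cubes.

\begin{theorem}[Decoherence alone]\label{thm:deph}
On a lattice with dephasing links and a perfect controller, every protocol satisfies, for every $b$,
\begin{equation}
W\ge NS(\rho)+\frac{pb}{1+pb}\,\E_G\,E_G(\rho^{\otimes N}),
\end{equation}
where $G$ is a uniformly random translate of the grid.
For a uniformly random stabilizer state, at fixed $p$ and $D$, the mean optimal cost per copy is $n/2-o(n)$.
A polynomial-time protocol that does not know the state achieves $W\le nN/2+O(n^2)$.
\end{theorem}

Thus entanglement at long range must be paid for as if it were entropy.
The protocol for stabilizer states is Bell sampling, which is also the standard way to learn them \cite{montanaro}.
Appendix~\ref{app:deph} contains the proof.

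Finally, we remove the lattice.
Some other restriction is then needed, since a demon with all-to-all links and one perfect processor could ship everything there at cost $\eta(p)$ per qubit.
We consider a machine with noisy storage and no perfect controller.
In each time step:
\begin{enumerate}
\item any number of whole copies and clean ancillas enter;
\item disjoint sets of at most two qubits, at any distance, undergo arbitrary unitaries with fresh baths;
\item any qubits may leave for good;
\item every qubit still inside is independently depolarized with probability $p$.
\end{enumerate}
The schedule is fixed in advance and may depend on $\rho$.
All qubits eventually leave, and $W$ is given by Eq.~\eqref{eq:work}.

Let $M_\ell(\rho)$ be the largest entropy of a state that agrees with $\rho$ on every set of at most $\ell$ qubits.
This is the entropy that Jaynes's principle assigns to $\ell$-body data \cite{jaynes}.

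\begin{theorem}[Arbitrary connectivity]\label{thm:all}
For a machine with noisy storage as above, every protocol satisfies, for every integer $L\ge1$,
\begin{equation}
\frac WN\ge S(\rho)+\frac{pL}{1+pL}\bigl[M_{2^L}(\rho)-S(\rho)\bigr].
\end{equation}
For all but an exponentially small fraction of stabilizer states, $W/N\ge n-O\bigl(n/(p\log n)\bigr)$.
\end{theorem}

Correlations among more than $2^L$ qubits cannot affect the heat during their first $L$ steps in the machine.
They have to be stored in the meantime, and storage dissipates.
Appendix~\ref{app:all} turns this observation into a proof.

\section{Discussion}

In each of these models, the limits of large size and weak noise do not commute.
With perfect gates, the cost of erasure is the von Neumann entropy, and the difficulty is computational.
With depolarizing links of any strength, the cost per qubit of a large system is at least its local entropy density, however much the demon knows.
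This gives an operational reason to assign thermodynamic entropy to a scrambled pure state.

The results also constrain the encrypted batteries proposed in Ref.~\cite{zzp}.
Suppose the owner of a battery has depolarizing links of strength $p$.
Taking $b=\lceil2D/(p\epsilon)\rceil$ in Eq.~\eqref{eq:sandwich} and Theorem~\ref{thm:ach}(b), we see that a thief without the key matches the owner to within $3\epsilon$ per qubit, provided that the thief's noise $p'\le1/20$ satisfies $\eta(p')\le\epsilon/(Db)$.
This requirement does not depend on $n$.
The thief's running time is linear in $n$, but its constant grows at least exponentially in $b^D$, so practical security is not ruled out.

Several questions remain open.
Our formula at fixed $p$ is exact only for chains with packet links.
We do not know the optimal cost for general sources under dephasing.
We have no bound that allows both arbitrary connectivity and a perfect controller.
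Our noise is also independent of the state it acts on.
It would be interesting to know whether passive protection by an interacting Hamiltonian, acting during transport as well as storage, can recover Landauer's limit.

\section{Methods}

\subsection{Proof of the $H$-theorem}

We write $S(B)$ for the entropy of the qubits in $B$.
We use Lemmas~\ref{lem:landauer} and \ref{lem:noise} from Appendix~\ref{app:pre}.

Whichever walls are erected, a site operation acts inside one block.
It lowers the entropy of that block by at most $Q$, by Lemma~\ref{lem:landauer}, and leaves the other blocks unchanged.

Now take a link gate on registers $u,v$ with $m$ qubits in total.
Exactly one wall $h$ separates them.
Condition on the status of all other walls.
If $h$ is absent, $u$ and $v$ lie in one block $A$.
If $h$ is erected, $A$ splits into $B\ni u$ and $B'\ni v$.
No other block is affected by the gate in either case.
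Put $R=A\setminus uv$ and
\begin{equation}
C=m-S(uv|R).
\end{equation}

The unitary changes neither $S(A)$ nor $C$.
By Lemma~\ref{lem:noise}, the noise raises $S(A)$ by some $g\ge pC$.
The value of $C$ afterwards is
\begin{equation}\label{eq:Cafter}
C'=C-g\le\frac{1-p}{p}\,g .
\end{equation}

Set $f=S(B)+S(B')$ and $f_0=m+S(B\setminus u)+S(B'\setminus v)$.
No operation on $uv$ changes $f_0$.
Strong subadditivity gives
\begin{equation}
S(uv|R)\le S(u|B\setminus u)+S(v|B'\setminus v)\le m .
\end{equation}
Hence every state obeys
\begin{equation}\label{eq:f}
f_0-C\le f\le f_0 .
\end{equation}
We use the upper bound before the gate and the lower bound after the noise.
It follows that $f$ decreases by at most $C'$.
Averaged over the status of $h$, the sum of block entropies changes by at least
\begin{equation}
(1-\kappa)g-\kappa C'\ge(1-\kappa/p)\,g\ge0 .
\end{equation}

Initially $S_p$ equals $NS_p(\rho)$.
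At the end it is at most $\sum_is_i$, by subadditivity.
This proves Theorem~\ref{thm:H}.

\subsection{Continuous time}

Let $\mathcal E_u$ replace qubit $u$ by the maximally mixed state.

\begin{theorem}
Suppose a finite lattice with one qubit per site evolves by
\begin{equation}
\dot\sigma=-i\sum_{\langle uv\rangle}[H_{uv}(t),\sigma]+\gamma\sum_u(\mathcal E_u-\id)\sigma ,
\end{equation}
where the nearest-neighbor terms are piecewise continuous in $t$ and $\|H_{uv}(t)\|\le J$.
Then $S_\kappa(\sigma)$ is nondecreasing whenever $\kappa\le\gamma/(\gamma+128DJ)$.
\end{theorem}

\begin{proof}
By continuity we may assume that $\sigma$ has full rank, which the evolution preserves.
For $A\ni u$, the derivative of $S(A)$ along $\mathcal E_u-\id$ is
\[
\Gamma_u(A)=\Rel(\sigma_A\|\mathcal E_u\sigma_A)+\Rel(\mathcal E_u\sigma_A\|\sigma_A),
\]
where $\Rel$ is the relative entropy.
This is nonnegative and grows with $A$, by data processing.
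Assign to each link its Hamiltonian and noise of rate $\gamma/(2D)$ at each end.
Any leftover noise only increases $S_\kappa$.

Fix a link and keep the notation above.
Put $\Gamma=\Gamma_u(A)+\Gamma_v(A)$, so that $C\le\Gamma$ by Eq.~\eqref{eq:Csub}.
If $h$ is absent, the link contributes $\gamma\Gamma/(2D)$ to the derivative.

If $h$ is erected, its noise contributes a nonnegative amount.
To bound the Hamiltonian part, let $\mu=32J$ and
\[
\mathcal T=\mathcal E_u\mathcal E_v-\frac{i}{\mu}[H_{uv},\,\cdot\,].
\]
The Choi matrix of $\mathcal T$ is at least $1/4-8J/\mu=0$, so $\mathcal T$ is a unital channel on $uv$.
In particular, it does not increase $C$.
We have
\[
-i[H_{uv},\,\cdot\,]=\mu(\mathcal T-\id)-\mu(\mathcal E_u\mathcal E_v-\id).
\]
By concavity and Eq.~\eqref{eq:f}, the derivative of $f$ along $\mathcal T-\id$ is at least $f(\mathcal T\sigma)-f(\sigma)\ge-C\ge-\Gamma$.
Its derivative along $\mathcal E_u\mathcal E_v-\id$ is $\Gamma_u(B)+\Gamma_v(B')\le\Gamma$.
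The link's mean contribution is thus at least
$\Gamma[(1-\kappa)\gamma/(2D)-64J\kappa]\ge0$.
\end{proof}

\subsection{Work extraction}

In work extraction the ancillas must be restored, while the source may be left in any state.
Then $\sum_is_i\le nN$, and Theorem~\ref{thm:H} bounds the extracted work by
\begin{equation}
-Q\le N\bigl[n-S_p(\rho)\bigr].
\end{equation}
Conversely, each erased qubit yields one unit of work through a site operation.
On the lattice, the optimal yield per copy is therefore $n-w_p(\rho)$.
The bounds of Theorems~\ref{thm:deph} and \ref{thm:all} limit the yield in the same way.

\clearpage
\onecolumngrid
\appendix

Appendix~\ref{app:rel} places our results in the literature, and Appendix~\ref{app:pre} collects the tools.
Appendices~\ref{app:ach}, \ref{app:deph}, and \ref{app:all} prove Theorems~\ref{thm:ach}, \ref{thm:deph}, and \ref{thm:all}.

\section{Related work}\label{app:rel}

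\textbf{Agents with limited time.}
Complexity-based bounds on work restrict the number of gates available to the agent \cite{zzp,munson,arora}.
The closest physical conclusions to ours are those of Hokkyo and Ueda \cite{hu1,hu2}.
They bound extractable work by local quantities, and they exclude extensive work from locally thermal states under local control of limited duration.
Feedback in closed many-body systems is studied in Ref.~\cite{nakai}.
Those works treat interacting Hamiltonians, which our work bounds do not.
Our demon has unlimited time and may apply fault-tolerant global operations.
The length scale in our bounds comes from the noise.

\textbf{Noisy computation.}
Without fresh ancillas, depolarizing noise drives a circuit toward the maximally mixed state \cite{abin}; Ref.~\cite{fridge} treats other qubit channels.
Signal decay and percolation arguments limit computation at high noise rates \cite{evans,aharonov}.
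We allow unlimited resets, work at arbitrarily low noise, and bound the net heat.
Baspin, Fawzi, and Shayeghi used entanglement across lattice partitions to bound the overhead of local error correction \cite{baspin}.
Grover's information-friction model postulates an energy cost per bit and unit distance \cite{grover}, whereas the cost here follows from noise and Landauer's principle.
The idea that very weak noise can produce substantial entropy appears in the work of Zurek and Paz on chaotic systems \cite{zurek}.
To our knowledge, the monotonicity of $S_\kappa$ and its meaning as a work cost are new.

\textbf{Local work extraction.}
Agents confined to separate subsystems lose the work stored in their correlations \cite{boyd}.
With classical communication the loss is the work deficit \cite{ohhh}, which is at least the relative entropy of entanglement \cite{deficit}.
We take the potential $S+E_G$ from that theory.
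Our Lemma~\ref{lem:gate} is related to the discord bounds on entanglement distribution \cite{streltsov,chuan}.
In our setting no partition is imposed, and quantum information may cross every boundary.

\section{Preliminaries}\label{app:pre}

We write $\Rel(\sigma\|\omega)=\tr\sigma(\log\sigma-\log\omega)$, with logarithms in base two.
We use data processing, strong subadditivity, concavity of entropy, and the gentle measurement lemma \cite{wilde}.

\begin{definition}[Heat \cite{reeb}]
A bath is a finite system in a full-rank Gibbs state $\tau$, initially uncorrelated with everything else.
In our units its Hamiltonian is $-\log\tau$ up to a constant.
If a unitary on the bath and some qubits leaves the bath in the state $\tau'$, the heat released is
$Q=-\tr\tau'\log\tau-S(\tau)$.
\end{definition}

\begin{remark}[Feedback]
A site can choose among operations according to its own records, because a controlled unitary is again a site operation.
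The schedule of link gates in Theorems~\ref{thm:H} and \ref{thm:ach} is fixed in advance, since a noiseless choice of whether to fire a link would itself be a perfect signal.
A site can still use controlled swaps to decide what enters a scheduled gate.
\end{remark}

The first lemma is a standard refinement of Landauer's principle.

\begin{lemma}\label{lem:landauer}
Consider a unitary with a bath that releases heat $Q$.
Let $\sigma$ and $\sigma'$ be the states before and after it of any set of qubits containing those it acts on.
There is a channel $\mathcal R$, acting on the same qubits as the operation, such that for every full-rank state $\omega$,
\begin{equation}
-\tr\sigma\log\mathcal R(\omega)\le Q-\tr\sigma'\log\omega .
\end{equation}
In particular, $S(\sigma)\le Q+S(\sigma')$.
\end{lemma}

\begin{proof}
Let $U$ be the unitary, and set $\mathcal R(\omega)=\tr_{\mathrm{bath}}U^\dagger(\omega\otimes\tau)U$.
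By data processing,
\[
\Rel\bigl(\sigma\|\mathcal R(\omega)\bigr)
\le\Rel\bigl(U(\sigma\otimes\tau)U^\dagger\,\|\,\omega\otimes\tau\bigr)
=-S(\sigma)-\tr\sigma'\log\omega+Q .
\]
This is the first claim.
The left side is nonnegative, so letting $\omega\to\sigma'$ gives the second.
\end{proof}

The next lemma uses the swap protocol of Refs.~\cite{reeb,ssp}.

\begin{lemma}[Quasi-static operations]\label{lem:reset}
Let $\omega$ be a full-rank state of some qubits at one site.
A limit of site operations resets every input $\sigma$ of these qubits to $\ket{0\cdots0}$, with heat $-\tr\sigma\log\omega$.
Another limit turns a qubit in the state $\ket0$ into a maximally mixed qubit, with heat $-1$.
\end{lemma}

\begin{proof}
Swap the qubits successively with baths in states $\omega_0,\dots,\omega_r$, equally spaced on a line between two full-rank states.
The output is $\omega_r$, and the heat is
\[
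-\tr\sigma\log\omega_0-S(\omega_r)+\sum_{j=1}^r\Rel(\omega_{j-1}\|\omega_j).
\]
The sum is $O(1/r)$, so it vanishes as $r\to\infty$.
For the first claim, take $\omega_0=\omega$ and let the other endpoint tend to the zero state.
For the second, take $\omega_r$ maximally mixed and let $\omega_0\to\ket0\!\bra0$.
\end{proof}

With $\omega$ maximally mixed, a reset costs one unit per qubit on every input.
This is what ``reset'' means below unless we name $\omega$.
We describe protocols using these limits.
Finite baths approximate their cost $W$ to any desired accuracy.

Let $\mathcal E_u,\mathcal E_v$ denote either the complete depolarization or the complete dephasing of two disjoint registers.
Put $C(\sigma)=S(\mathcal E_u\mathcal E_v\sigma)-S(\sigma)$.
For depolarization, this is the quantity $C$ in Methods, with $\sigma$ the state of $A$.

\begin{lemma}[Entropy produced by noise]\label{lem:noise}
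Apply $\mathcal E_u$ and $\mathcal E_v$ independently, each with probability $p$.
The entropy rises by some $g\ge pC(\sigma)$, and $C$ falls by $g$.
\end{lemma}

\begin{proof}
Let $C_u(\sigma)=S(\mathcal E_u\sigma)-S(\sigma)=\Rel(\sigma\|\mathcal E_u\sigma)$, and define $C_v$ likewise.
The two maps commute, so data processing gives
\begin{equation}\label{eq:Csub}
C(\sigma)=C_u(\sigma)+C_v(\mathcal E_u\sigma)\le C_u(\sigma)+C_v(\sigma).
\end{equation}
By concavity, $g\ge p(1-p)(C_u+C_v)+p^2C\ge pC$.
The noise leaves $\mathcal E_u\mathcal E_v\sigma$ unchanged, which gives the second claim.
\end{proof}

\section{Achievability and examples}\label{app:ach}

Both protocols send a register by swapping it with a maximally mixed register at the next site.
The receiver makes that register from fresh ancillas, and the sender resets it after the swap.
These two heats cancel.

\subsection{The exact cost on a chain}

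Fix $\rho$ and $\delta>0$, and take $K$ copies with $K\to\infty$.
For an interval $I$, set $k_I=\lceil K(S(\rho_I)+\delta)\rceil$.
Schumacher's theorem \cite{schumacher} gives a projector $\Pi_I$ of rank at most $2^{k_I}$ with $\tr\Pi_I\rho_I^{\otimes K}\to1$.
Let $m=\max_Ik_I$.

The protocol sweeps from left to right.
When its turn comes, site $i$ holds an index $j\le i$ and all $K$ copies of the interval $I=[j,i]$.
The first site has $j=1$.
\begin{enumerate}
\item Site $i$ measures $\Pi_I$.
On success it compresses the data unitarily into $k_I$ qubits, leaving its other data qubits in $\ket0$.
On failure it resets the data and continues with $k_I$ zeros.
\item It adds $m-k_I$ maximally mixed qubits, made from fresh ancillas with heat $-(m-k_I)$.
It attaches a header consisting of $j$ and $\lceil\sqrt K\rceil$ zeros, and sends everything as one packet.
\item Site $i+1$ measures the header.
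If the header is valid, it resets the padding, decompresses, and appends its own source qubits.
Otherwise it resets the entire packet and sets $j=i+1$.
\end{enumerate}
The last site performs step 1 and resets the $k_I$ qubits.
Finally, all headers and measurement records are reset.
Every branch ends with all qubits in $\ket0$.

The packets are lost independently with probability $p$.
The losses therefore divide the chain into blocks with exactly the distribution that defines $S_p$.
A lost packet has a valid header with probability at most $2^{-\sqrt K}$.
There are only $n$ projective tests, so by gentle measurement, with probability $1-o(1)$ all of them succeed and all losses are detected.

In that event, a delivered packet costs only its header, because the two padding heats cancel.
A lost packet costs $m-(m-k_I)=k_I$ in addition to its header.
The total heat is thus $\sum_Bk_B+o(K)$.
In every other branch it is $O(K)$, since $n$ is fixed.
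Hence
\[
\limsup_{K\to\infty}W/K\le S_p(\rho)+n\delta .
\]
Letting $\delta\to0$ and using Theorem~\ref{thm:H} proves Theorem~\ref{thm:ach}(a).

\subsection{A protocol for every source}

A qubit link is a Pauli channel whose error distribution has entropy $\eta/2$.
For $p\le1/20$ we have $\eta<1$, and hence $1/(1+\eta)<1-\eta/2$.
The hashing bound \cite{bdsw,wilde} states that stabilizer codes of any rate below $1-\eta/2$ achieve vanishing error probability on this channel.
We may therefore send $K$ qubits using $\lceil(1+\eta)K\rceil$ link gates, with error probability $o(1)$ as $K\to\infty$.
The receiver decodes unitarily and resets the syndrome, at cost at most $\eta K+1$.

Fix a translate of the grid and take $K$ copies of the source.
In each cube, intersected with the source box, move all source qubits to one corner.
The $K$ qubits from a given site cross at most $Db$ links.
The total cost of transport is at most $Dbn(\eta K+1)$.

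Suppose a cube contains $m\le b^D$ source sites.
We use the universal state of Refs.~\cite{hayashi,ckr},
\[
\omega_K=\int\sigma^{\otimes K}\,d\sigma ,
\]
where $\sigma$ is the $m$-qubit marginal of a Haar-random pure state of $2m$ qubits.
The $K$th tensor power of a purification lies in the symmetric subspace, whose dimension is at most $(K+1)^{4^m}$.
Taking a partial trace gives $\sigma^{\otimes K}\le(K+1)^{4^m}\omega_K$ for every $\sigma$.
Therefore
\[
-\tr\sigma^{\otimes K}\log\omega_K\le KS(\sigma)+4^m\log(K+1).
\]
Reset the gathered qubits by Lemma~\ref{lem:reset} with $\omega=\omega_K$.
Taking $\sigma$ maximally mixed in the operator inequality shows that this costs at most $mK+4^m\log(K+1)$ on any input.
Decoding errors thus add only $o(K)$ per cube.

For $K$ large enough in terms of $b,D,p,\epsilon$, the cost per copy is at most $\sum_BS(\rho_B)+(Db\eta+\epsilon)n$.
Run one such batch for each of the $b^D$ translates.
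Every operation is confined to one cube and is independent of $\rho$, and its size is independent of $n$.
This proves Theorem~\ref{thm:ach}(b).

\begin{remark}[Noise everywhere]\label{rem:all}
Depolarizing noise inside a site is a site operation with zero heat: a bath controls a random Pauli operator and keeps its energy.
Such noise therefore does not affect Theorem~\ref{thm:H}.
For the upper bound in Corollary~\ref{cor}, run the protocol above without coding, with fixed $b$, $K$, and finite baths.
Each cube then has a bounded number of fault locations and a bounded heat observable.
As $p\to0$, the cost per qubit converges to its noiseless value, uniformly in $n$ and $\rho$.
Hence the corollary holds with noise at every location.
\end{remark}

\subsection{Comparing the two coarse-grained entropies}

Let $P$ be the random partition defining $S_p$, and let $G$ be an independent random translate of the grid.
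By subadditivity, the total entropy of $G$ is at most that of the common refinement of $G$ and $P$.
This in turn is at most the total entropy of $P$, plus the number of source qubits in those blocks of $P$ that $G$ cuts.

Along each axis, the block of $P$ containing a given site spans at most $2/p$ wall positions on average.
Each of them belongs to $G$ with probability $1/b$.
The block is therefore cut with probability at most $2D/(pb)$, and
\[
\bar S_b(\rho)\le S_p(\rho)+\frac{2Dn}{pb}.
\]

\subsection{Random and pseudorandom states}

Stabilizer states form a $2$-design \cite{dankert}.
For any set $A$ of qubits, this gives
$\E_\psi\tr\psi_A^2=(2^{|A|}+2^{n-|A|})/(2^n+1)$.
Since $S(\sigma)\ge-\log\tr\sigma^2$, Jensen's inequality yields
\begin{equation}\label{eq:page}
\E_\psi S(\psi_A)\ge|A|-\log\bigl(1+2^{2|A|-n}\bigr).
\end{equation}
A block with more than $n/3$ source sites has a side with more than $(n/3)^{1/D}$ sites.
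By a union bound, such a block occurs with probability at most $Dn(1-p)^{(n/3)^{1/D}-1}$.
Otherwise, each of the at most $n$ nonempty blocks has mean entropy within $2^{1-n/3}$ of its maximum.
Hence
\[
n-\E_\psi S_p(\psi)\le Dn^2(1-p)^{(n/3)^{1/D}-1}+n\,2^{1-n/3},
\]
and Theorem~\ref{thm:H} gives Eq.~\eqref{eq:stab}.

For pseudorandom states, fix $b$.
Choose a random translate and a random source site, and perform a swap test on the cube $B$ containing that site.
This test is efficient, so pseudorandomness forces the mean of $\tr\psi_B^2-2^{-|B|}$ to tend to zero.
We also have
\[
|B|-S(\psi_B)\le\log\bigl(2^{|B|}\tr\psi_B^2\bigr)\le\frac{2^{b^D}}{\ln2}\bigl(\tr\psi_B^2-2^{-|B|}\bigr).
\]
Thus $\E_\psi\bar S_b/n\to1$ for each fixed $b$.
The lower bound $w_p\ge\bar S_b-2Dn/(pb)$ then gives $\E_\psi w_p/n\to1$.

\section{Dephasing links and perfect classical control}\label{app:deph}

Formally, the controller is a register that starts in $\ket{0\cdots0}$, counts as part of every site, and is completely dephased after every operation.
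Its bits are included in the sum in Eq.~\eqref{eq:work}.

Fix a grid $G$.
Let $\mathsf{Sep}_G$ be the set of full-rank states $\sum_c\ket c\!\bra c\otimes\omega_c$, where $c$ is the value of the controller and each $\omega_c$ is fully separable across the cubes.
Define
\[
\Phi_G(\sigma)=\inf_{\omega\in\mathsf{Sep}_G}\bigl(-\tr\sigma\log\omega\bigr).
\]
For any complete dephasing map $\Delta$, data processing gives
\begin{equation}\label{eq:cross}
-\tr\sigma\log\Delta\omega=S(\Delta\sigma)+\Rel(\Delta\sigma\|\Delta\omega)
\le S(\Delta\sigma)-S(\sigma)-\tr\sigma\log\omega .
\end{equation}

\begin{lemma}\label{lem:site}
A site operation with heat $Q$, followed by dephasing of the controller, decreases each of $S$ and $\Phi_G$ by at most $Q$.
\end{lemma}

\begin{proof}
The claim for $S$ follows from Lemma~\ref{lem:landauer}, since dephasing does not lower entropy.
Let $\Delta$ dephase the controller, and let the operation take $\sigma=\Delta\sigma$ to $\sigma'$ and then to $\Delta\sigma'$.
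Take $\omega\in\mathsf{Sep}_G$.
The channel $\mathcal R$ of Lemma~\ref{lem:landauer} acts on one cube and the controller, and it preserves full rank.
Hence $\Delta\mathcal R(\omega)\in\mathsf{Sep}_G$.
By Eq.~\eqref{eq:cross} and Lemma~\ref{lem:landauer},
\[
\Phi_G(\sigma)\le-\tr\sigma\log\Delta\mathcal R(\omega)
\le Q-\tr\sigma'\log\omega=Q-\tr(\Delta\sigma')\log\omega .
\]
Take the infimum over $\omega$.
\end{proof}

From now on, $\Delta$ dephases the link registers $uv$, and $C(\sigma)=S(\Delta\sigma)-S(\sigma)$.

\begin{lemma}\label{lem:gate}
Let $U$ act on $uv$, and put $\sigma'=U\sigma U^\dagger$.
Then $\Phi_G(\sigma)\le\Phi_G(\sigma')+C(\sigma)+C(\sigma')$.
If $u$ and $v$ lie in the same cube, then $\Phi_G(\sigma)=\Phi_G(\sigma')$.
\end{lemma}

\begin{proof}
A unitary inside a cube maps $\mathsf{Sep}_G$ onto itself, which proves the second claim.
For the first, take $\omega\in\mathsf{Sep}_G$ and write $\omega_1=\Delta\omega=\sum_a\ket a\!\bra a_{uv}\otimes\xi_a$.
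The vectors $\ket a$ are products, so each $\xi_a$ is separable.
Therefore
\[
\omega_2=\Delta(U^\dagger\omega_1U)=\sum_{a,a'}|U_{aa'}|^2\ket{a'}\!\bra{a'}\otimes\xi_a
\]
also belongs to $\mathsf{Sep}_G$.
Two applications of Eq.~\eqref{eq:cross} give
\[
-\tr\sigma\log\omega_2\le C(\sigma)-\tr\sigma'\log\omega_1
\le C(\sigma)+C(\sigma')-\tr\sigma'\log\omega .
\]
Take the infimum over $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deph}]
Put $\lambda=pb/(1+pb)$ and $\Psi=(1-\lambda)S+\lambda\,\E_G\Phi_G$.
By Lemma~\ref{lem:site}, a site operation lowers $\Psi$ by at most its heat.

A link gate takes $\sigma_0$ to $\sigma_1$ by noise, then to $\sigma_2$ by a unitary, and then to $\sigma_3$ by noise.
Let $X=C(\sigma_1)+C(\sigma_2)$.
Lemma~\ref{lem:noise} gives $C(\sigma_1)\le C(\sigma_0)$ and shows that $S$ rises by at least $pX$.
The noise consists of site operations with zero heat, so it does not lower $\Phi_G$.
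The grid separates $u$ from $v$ with probability $1/b$.
By Lemma~\ref{lem:gate}, $\Psi$ therefore changes by at least
\[
\bigl[(1-\lambda)p-\lambda/b\bigr]X=0 .
\]
Each of $S$ and $\Phi_G$ equals the Shannon entropy of the controller plus its own mean over the conditional states.
The conclusion therefore also holds when the controller selects the gate.

Initially $\Psi\ge NS(\rho)+\lambda\,\E_GE_G(\rho^{\otimes N})$, by tracing out the ancillas and the controller.
At the end $\Psi\le\sum_is_i$, as we see by letting $\omega$ approach the product of all marginals.
This proves the general bound.

Now let $\psi$ be a random stabilizer state.
For each $G$, choose a union $A$ of cubes with $n/2-b^D\le|A|\le n/2$.
Fully separable states are separable between $A$ and its complement.
For a pure state, the bipartite relative entropy of entanglement equals the entanglement entropy \cite{vp}.
Hence $E_G(\psi^{\otimes N})\ge NS(\psi_A)$.
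By Eq.~\eqref{eq:page}, the mean optimal cost per copy is at least $\lambda(n/2-b^D-1)$.
Taking $b=\lceil\log n\rceil$ makes this $n/2-o(n)$.

For the upper bound, pair up the copies and reset any unpaired copy.
At each site, measure the two qubits of each pair in the Bell basis and write the outcome into the controller.
The two qubits are then in a known state, which a controlled unitary turns into $\ket{00}$.
For any stabilizer state, the $2n$-bit outcomes of the pairs all lie in one affine subspace of dimension $n$ \cite{montanaro}.

The controller describes its list of outcomes by three items: the first outcome, the reduced row echelon basis of the differences, padded to $n$ rows, and $n$ coordinates for each outcome.
This takes at most $nN/2+2n^2+2n$ bits.
The encoding and its inverse are computable in polynomial time, so the encoding can be done reversibly without garbage \cite{bennett}.
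Resetting these bits completes the erasure at cost $nN/2+O(n^2)$.
\end{proof}

\section{Arbitrary connectivity}\label{app:all}

The \emph{negentropy} of a state of $m$ qubits is $m-S$.
We use the following result of Ref.~\cite{abin}: depolarizing every qubit independently with probability $p$ multiplies the negentropy by at most $1-p$.

Let $F_t$ be the negentropy inside the machine at the end of step $t$.
It is zero before the protocol begins and after it ends.
Let $a_t$ be the number of copies entering in step $t$, and let $Q_t$ be the heat of that step.
Define the yield
\[
Y_t=\sum_{i\text{ leaves in step }t}(1-s_i)-(\text{number of ancillas entering in step }t)-Q_t .
\]
Every qubit eventually leaves, so $\sum_tY_t=nN-W$.

By Lemma~\ref{lem:landauer}, the operations of step $t$ raise the negentropy by at most $Q_t$.
By subadditivity, the departing qubits remove at least $\sum_i(1-s_i)$ of it.
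Including the noise, we obtain
\begin{equation}\label{eq:balance}
\frac{F_t}{1-p}\le F_{t-1}+a_t[n-S(\rho)]-Y_t .
\end{equation}
Summing over $t$ gives
\begin{equation}\label{eq:first}
nN-W\le N[n-S(\rho)]-p\sum_tF_t .
\end{equation}

Let $\sigma$ attain the maximum defining $M_{2^L}(\rho)$.
Fix $t$, and consider a modified run in which each copy entering during steps $t+1,\dots,t+L$ is replaced by $\sigma$.

Take the input of any operation in this window, or any qubit that leaves during it, and trace its light cone back to time $t$.
It depends on at most $2^L$ qubits that were inside at time $t$ or entered later.
The entering copies are in a product state with one another and with the machine.
The joint state of those qubits is therefore the same in both runs.
Hence every heat and every $s_i$ in the window is unchanged, and so is every yield.

Apply Eq.~\eqref{eq:balance} to the modified run, which starts with the same $F_t$.
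Since negentropy is nonnegative,
\[
\sum_{j=t+1}^{t+L}Y_j\le F_t+[n-S(\sigma)]\sum_{j=t+1}^{t+L}a_j .
\]
Sum this over all integers $t$.
Each step lies in $L$ windows, so
\begin{equation}\label{eq:second}
nN-W\le N[n-M_{2^L}(\rho)]+\frac1L\sum_tF_t .
\end{equation}
Now average Eqs.~\eqref{eq:first} and \eqref{eq:second} with weights $1/(1+pL)$ and $pL/(1+pL)$.
The stored negentropy cancels, leaving the bound in Theorem~\ref{thm:all}.

Finally, a fixed nonidentity Pauli operator stabilizes a random stabilizer state, up to sign, with probability $1/(2^n+1)$.
There are at most $2^{0.63n}$ Pauli operators of weight at most $n/10$.
Except with probability $2^{-0.37n}$, all marginals on at most $n/10$ qubits are therefore maximally mixed.
In that case $M_{2^L}=n$ for $L=\lfloor\log(n/10)\rfloor$, and $W/N\ge n-n/(1+pL)$.
This completes the proof of Theorem~\ref{thm:all}.

\end{document}
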